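# Finite time identification of arbitrary linear dynamical systems: a short proof by determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar and Rakhlin bounded the error of least squares on one trajectory of a regular linear system whose eigenvalues may be stable, marginally stable or explosive. We give a short proof of their upper bounds, for the separate regimes and for mixtures. Its main step is a deterministic inequality that controls the inverse of the sample covariance by the growth of its log-determinant. That growth can be estimated without separating the modes of the system. The argument needs no blocking, no lower bound on Gramians, no Hanson–Wright inequality and no estimate of cross terms between modes.

## 1 Introduction

Consider the problem of recovering $A$ by ordinary least squares (OLS) from a trajectory of $X_{t+1}=AX_t+\eta_{t+1}$ of length $T$. The main theorem of Sarkar and Rakhlin [SR19, Theorem 1] gives three error rates, up to logarithms. The rate is $T^{-1/2}$ if no eigenvalue is explosive, $T^{-1}$ if all eigenvalues are near the unit circle, and $\|A^{-T}\|$ if all are explosive. Their Theorem 2 treats mixed spectra.

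Most of the work in [SR19] goes into lower bounds for the sample covariance. Near the unit circle, a first bound is refined repeatedly and combined with an analysis of Gramians of Jordan blocks. The explosive case uses Hanson–Wright estimates. For mixed spectra, the covariance is cut into a $3\times3$ array of blocks and the off-diagonal blocks are controlled separately.

Other proofs exist for non-explosive systems. Simchowitz et al. [SMT+18] use a block small-ball method. The simplest versions we know are Ziemann's for Gaussian noise [Zie22] and its subgaussian extension [ZTL+23]. These cut time into blocks, decouple the blocks by an exponential inequality for quadratic forms, and cover the sphere. A lower bound on the Gramian is then still needed to reach the rate $T^{-1}$. Sharper results for strictly stable systems appear in [JP20, ZT26].

The treatment of explosive modes goes back to Anderson [And59] and Lai and Wei [LW83]. Faradonbeh et al. [FTM18] obtained finite time bounds when no eigenvalue lies on the unit circle. Apart from [SR19], we know of no finite time proof for all regular matrices.

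## 2 Contributions

We reprove Theorems 1 and 2 of [SR19] without using any lemma of that paper. Only two concentration results are imported, both standard and both also used there: the self-normalized bound of [AYPS11], and the bound on the least singular value of a matrix with independent rows [Ver10].

- Lemma 1 turns the inequality $\log\det B\le\operatorname{tr}B-d$ into the rate $T^{-1}$. It replaces blocking, iterative refinement and Gramian estimates, and its dependence on $d$ is polynomial.
- Lemma 2 estimates the determinant of the sample covariance of any regular system. It replaces the whole analysis of cross terms.
- For explosive systems we perturb the data matrix rather than its square, after which Markov's inequality suffices.

Several ingredients are borrowed. The error decomposition (2) and the use of regression residuals to bound a covariance from below go back to [LW82, LW83]. Section 4.1 is a condensed form of the argument in [SR19]. Telescoping log-determinants is classical [LW82, AYPS11], and the leverages $X_t'Y_t^{-1}X_t$, which are equivalent to ratios of consecutive determinants, figure in the treatment of unit roots in [LW83]. Section 4.3 uses the normalization of [And59, LW83, FTM18] and a decomposition of the kind found in [Nie08, PM13]. The anti-concentration step in Lemma 2 is an elementary relative of [CW01]. What we believe to be new is Lemma 1 and its combination with Lemma 2.

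## 3 Notation and Definitions

Let $A\in\mathbb R^{d\times d}$ and
$$X_0=0,\qquad X_{t+1}=AX_t+\eta_{t+1}.\tag{1}$$

**Assumption 1.** The coordinates of $\eta_1,\eta_2,\dots$ are independent copies of a centered variable $\xi$ of variance one. It satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2R^2/2}$ for all real $\lambda$ and has a density bounded by $b$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A prime denotes the transpose and a star the adjoint. Throughout, $\delta\in(0,1)$.

Let $\rho_1\ge\dots\ge\rho_d$ be the moduli of the eigenvalues of $A$. The matrix is *regular* if each eigenvalue outside the unit circle has geometric multiplicity one. Fix $c_0>0$. The classes $\mathcal S_0,\mathcal S_1,\mathcal S_2$ correspond to the ranges
$$\rho_i\le1-c_0/T,\qquad 1-c_0/T<\rho_i\le1+c_0/T,\qquad \rho_i>1+c_0/T.$$
We write $A\in\mathcal S_j\cup\mathcal S_k$ when every $\rho_i$ lies in one of the two ranges.

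The letter $C$ denotes constants that depend only on $R$ and $c_0$ and may change between occurrences. Constants in conditions on $T$ are always chosen last.

Put
$$Y_t=\sum_{s=0}^tX_sX_s',\quad S_t=\sum_{s=0}^tX_s\eta_{s+1}',\quad N_t=\sum_{s=1}^t\eta_s\eta_s',\quad \Gamma_t(A)=\sum_{k=0}^tA^kA^{k\prime}.$$
We abbreviate $\Gamma_t=\Gamma_t(A)$, so that $\mathbb EX_sX_s'=\Gamma_{s-1}$. The OLS estimate $\hat A$ minimizes $\sum_{t=0}^T|X_{t+1}-BX_t|^2$ over $B$. If $Y_T\succ0$, then $\hat A-A=S_T'Y_T^{-1}$, and therefore
$$\|\hat A-A\|^2\le \ell_T\,\|Y_T^{-1}\|,\qquad\text{where }\ \ell_t=\|Y_t^{-1/2}S_t\|^2.\tag{2}$$

We use the two imported results in the following forms, which are derived in Appendix A.

**Proposition 1.** *Let $u_0,\dots,u_n\in\mathbb R^d$ be square integrable, with $u_s$ determined by $\eta_1,\dots,\eta_s$. Put $U=\sum u_su_s'$ and $S=\sum u_s\eta_{s+1}'$. Let $V\succ0$ be deterministic, with $\operatorname{tr}(V^{-1}\mathbb EU)\le d\kappa$. With probability at least $1-\delta$,*
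$$\|(U+V)^{-1/2}S\|^2\le Cd\log\frac{2+\kappa}{\delta}.$$
*On the part of this event where $U\succeq V$, twice this bound holds for $\|U^{-1/2}S\|^2$.*

**Proposition 2.** *If $t\ge C(d+\log(2/\delta))$, then $N_t\succeq\frac t2I$ with probability at least $1-\delta$.*

For $A\in\mathcal S_2$, let $A=P^{-1}\Lambda P$ be a Jordan decomposition and let $z_T=A^{-T}X_T$. Table 1 lists the remaining notation. All rows but the first concern only the explosive case, and $v$ ranges over $\mathbb C^d$.

| Symbol | Definition |
|---|---|
| $L(\delta)$ | $d\log(2\operatorname{tr}\Gamma_T/\delta)$ |
| $K(v)$ | $[v,\Lambda^{-1}v,\dots,\Lambda^{-(T-1)}v]$ |
| $\phi_{\min}^2$ | $\inf\{\lambda_{\min}(K(v)K(v)^*):\min_i\lvert v_i\rvert\ge1\}$ |
| $\phi_{\max}$ | $\sup\{\lVert K(v)\rVert:\lvert v\rvert=1\}$ |
| $\psi$ | any positive number with $\mathbb P(\min_i\lvert(Pz_T)_i\rvert<\psi y)\le y$ for all $y>0$ |
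| $\nu$ | $\phi_{\min}\psi\delta/5$ |
| $\kappa_e$ | $\nu^{-2}\phi_{\max}^2\operatorname{tr}(P\Gamma_T(A^{-1})P^*)$ |

*Table 1: Notation.*

## 4 Main Results

We begin with the separate regimes and then turn to mixed spectra.

**Theorem 1.** *Each of the following bounds holds with probability at least $1-\delta$.*

*(i) If $A\in\mathcal S_0\cup\mathcal S_1$ and $T\ge CL(\delta)$, then*
$$\|\hat A-A\|\le C\sqrt{L(\delta)/T}.$$

*(ii) If $A\in\mathcal S_1$ and $T\ge CL(\delta/T)$, then*
$$\|\hat A-A\|\le \frac{C\sqrt d\,L(\delta/T)}{T}.$$

*(iii) If $A\in\mathcal S_2$ and*
$$\frac{5T}{\delta}\operatorname{tr}\big(A^{-T-1}\Gamma_T(A^{-1})(A^{-T-1})'\big)\le\frac{\nu^2}{2\|P\|^2},\tag{3}$$
*then*
$$\|\hat A-A\|\le C\,\|A^{-T}\|\,\frac{\|P\|}{\nu}\sqrt{d\log\frac{2+\kappa_e}{\delta}}.$$

**Remark 1.** Up to the constants $C$, these hypotheses are no stronger and these bounds no larger than those of [SR19, Theorem 1]. Appendix B checks this term by term. It also identifies a few side assertions in that statement that need correction.

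*Proof.* By (2), it suffices to bound $\ell_T$ and $Y_T^{-1}$. Summing the outer products of (1) gives
$$Y_t=AY_{t-1}A'+AS_{t-1}+S_{t-1}'A'+N_t.$$
We complete the square. Whenever $FF'=AY_{t-1}A'+V$ and $FG'=AS_{t-1}$,
$$Y_t+V=(F+G)(F+G)'+N_t-GG'.\tag{4}$$

### 4.1 Growth of $Y_T$ when $A\in\mathcal S_0\cup\mathcal S_1$

Fix $t$ with $CL(\delta)\le t\le T$. We claim that, with probability at least $1-\delta$,
$$N_t\succeq\tfrac t2I,\qquad Y_t\succeq\tfrac t4I,\qquad \ell_t\le CL(\delta).\tag{5}$$
Each proposition below is applied at level $\delta/3$. The first inequality is Proposition 2.

For the second, take $V=\frac t8I$, $F=(AY_{t-1}A'+V)^{1/2}$ and $G'=F^{-1}AS_{t-1}$. Since $\mathbb E[AY_{t-1}A']\preceq t\Gamma_T$, Proposition 1 applies with $u_s=AX_s$ and $\kappa=8\operatorname{tr}\Gamma_T$. It gives $\|G\|^2\le CL(\delta)\le t/8$. Then (4) yields $Y_t\succeq N_t-GG'-V\succeq\frac t4I$.

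The third inequality is Proposition 1 with $u_s=X_s$ and the same $V$ and $\kappa$. Taking $t=T$ and using (2) proves (i).

### 4.2 Growth of $Y_T$ when $A\in\mathcal S_1$

Without noise, one step of the dynamics would multiply $\det Y_t$ by $|\det A|^2$. The next lemma shows that noise adds a further amount of order $T\operatorname{tr}Y_t^{-1}$ to $\log\det Y_t$, up to a small error. So if the determinant has little excess growth, $Y_T^{-1}$ must be small. The lemma is deterministic and makes no assumption on the location of the eigenvalues.

**Lemma 1.** *Let $n=\lfloor T/2\rfloor$. Suppose that $Y_n\succ0$, and that $N_t\succeq\frac T4I$ and $\ell_{t-1}\le\ell\le\frac T{16}$ for all $n<t\le T$. Then $Y_T\succeq\frac{3T}{16}I$. If $A$ is invertible, then also*
$$\operatorname{tr}Y_T^{-1}\le\frac{32(\Delta+16d\ell)}{T^2},\qquad\text{where }\ \Delta=\log\frac{\det Y_T}{|\det A|^{2(T-n)}\det Y_n}.$$

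*Proof.* Fix $n<t\le T$. Use (4) with $V=0$, $F=AY_{t-1}^{1/2}$ and $G'=Y_{t-1}^{-1/2}S_{t-1}$. Since $\|G\|^2\le\ell\le T/16$,
$$Y_t\succeq(F+G)(F+G)'+\tfrac{3T}{16}I.$$
This proves the first claim.

Let $H=Y_t^{-1/2}$ and $h=\|H\|_F$, so that $h^2=\operatorname{tr}Y_t^{-1}$. Multiply the last display by $H$ on both sides and take traces:
$$\|H(F+G)\|_F^2\le d-\tfrac{3T}{16}h^2.$$
Also $\|HG\|_F\le\sqrt\ell\,h$. By the triangle inequality,
$$\|HF\|_F^2\le d-\tfrac{3T}{16}h^2+2\sqrt{d\ell}\,h+\ell h^2\le d-\tfrac T{16}h^2+\tfrac{16d\ell}{T},$$
where the last step uses $2\sqrt{d\ell}\,h\le\frac T{16}h^2+\frac{16d\ell}T$.

Now apply $\log\det B\le\operatorname{tr}B-d$ to $B=HFF'H\succ0$. Its determinant is $|\det A|^2\det Y_{t-1}/\det Y_t$, so
$$\frac T{16}\operatorname{tr}Y_t^{-1}\le\log\frac{\det Y_t}{|\det A|^2\det Y_{t-1}}+\frac{16d\ell}T.$$
Sum over $n<t\le T$. The logarithms telescope to $\Delta$. There are between $T/2$ and $T$ terms, and $\operatorname{tr}Y_t^{-1}\ge\operatorname{tr}Y_T^{-1}$ in each. ∎

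To prove (ii), apply (5) at level $\delta/(2T)$ for every $n\le t\le T$. With probability at least $1-\delta/2$, the hypotheses of Lemma 1 hold with $\ell=CL(\delta/T)$, and in addition $\ell_T\le\ell$ and $Y_n\succeq\frac n4I$.

By Markov's inequality, $\operatorname{tr}Y_T\le2T\operatorname{tr}\Gamma_T/\delta$ with probability at least $1-\delta/2$. Since we may assume $T\ge2c_0$, we have $\log|\det A|\ge d\log(1-c_0/T)\ge-2c_0d/T$. Hence
$$\Delta\le d\log\frac{8T\operatorname{tr}\Gamma_T}{n\delta}+4c_0d\le C\ell.$$
Lemma 1 gives $\|Y_T^{-1}\|\le Cd\ell/T^2$, and (2) proves (ii).

### 4.3 Growth of $Y_T$ when $A\in\mathcal S_2$

Since $z_T=\sum_{s=1}^TA^{-s}\eta_s$, we have
$$A^tz_T=X_t+r_t,\qquad r_t=\sum_{j=1}^{T-t}A^{-j}\eta_{t+j}.$$
With $D=PA^{-T}$, this reads
$$D[X_T,\dots,X_1]=K(Pz_T)-D[r_T,\dots,r_1].\tag{6}$$

By the definitions of $\psi$ and $\phi_{\min}$, the $d$-th singular value of $K(Pz_T)$ is at least $\nu$, except with probability $\delta/5$. Moreover,
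$$\mathbb E\sum_{t=1}^T|A^{-T}r_t|^2\le T\operatorname{tr}\big(A^{-T-1}\Gamma_T(A^{-1})(A^{-T-1})'\big).$$
By Markov's inequality and (3), the last term of (6) has norm at most $\nu/\sqrt2$, except with probability $\delta/5$.

Outside these two events, the left side of (6) has $d$-th singular value at least $\nu-\nu/\sqrt2\ge\nu/4$. Thus $Y_T^{-1}\preceq16\nu^{-2}D^*D$. Testing on real vectors gives
$$Y_T^{-1}\preceq V^{-1}:=16\nu^{-2}\operatorname{Re}(D^*D),\qquad \|Y_T^{-1}\|\le16\nu^{-2}\|P\|^2\|A^{-T}\|^2.$$

The vectors $X_t$ and $r_t$ are independent and centered, so $\mathbb E|DX_t|^2\le\mathbb E|DA^tz_T|^2$. Consequently
$$\operatorname{tr}(V^{-1}\mathbb EY_T)\le16\nu^{-2}\,\mathbb E\|K(Pz_T)\|_F^2\le16\nu^{-2}d\,\phi_{\max}^2\,\mathbb E|Pz_T|^2\le16d\kappa_e.$$
Proposition 1 at level $\delta/2$ gives $\ell_T\le Cd\log((2+\kappa_e)/\delta)$. Now (2) proves (iii), which completes the proof of Theorem 1. ∎

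### 4.4 Growth of $Y_T$ for a general regular matrix

Let $A$ be regular. Let $\mathcal U\subseteq\mathbb R^d$ be the invariant subspace belonging to its eigenvalues outside the unit circle, and put
$$m=\dim\mathcal U,\qquad M=\prod_{i=1}^d\max(1,\rho_i)=\big|\det(A|_{\mathcal U})\big|.$$
Regularity says that the minimal and characteristic polynomials of $A|_{\mathcal U}$ agree. Hence there is a unit vector $\zeta$ for which $\zeta,A\zeta,\dots,A^{m-1}\zeta$ is a basis of $\mathcal U$. Let $\mu>0$ be the $m$-dimensional volume spanned by this basis. If $m=0$, set $\zeta=0$ and $\mu=1$.

In this subsection, $c$ denotes constants that depend only on $d,R,b,c_0,\|A\|$ and $\mu$.

**Theorem 2.** *Let $A$ be regular and $T\ge c\log(2/\delta)$. With probability at least $1-\delta$:*

*(i) for any distribution of the eigenvalues, $\|\hat A-A\|\le c\sqrt{\log(2T/\delta)/T}$;*

*(ii) if $A\in\mathcal S_1\cup\mathcal S_2$, then $\|\hat A-A\|\le c\log(2T/\delta)/T$;*

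*(iii) if $A\in\mathcal S_2$, then $\|\hat A-A\|\le(2T/\delta)^c\,\|A^{-T}\|$.*

Parts (i) and (ii) are [SR19, Theorem 2] with explicit powers of the logarithms. Part (iii) gives exponential decay also for matrices with nontrivial Jordan blocks (see Appendix B). The proof needs the determinant only up to polynomial factors.

**Lemma 2.** *For $t\ge d$ and $0<\theta\le1/(2t)$,*
$$\det\mathbb EY_t\le\theta^{-c}M^{2t},\qquad \mathbb P\big(\det Y_t<\theta^cM^{2t}\big)\le\theta.$$

*Proof. Upper bound.* Write $A=QBQ^*$, with $Q$ unitary, $B$ upper triangular and $|B_{ii}|=\rho_i$. Row $i$ of $B^k$ involves only the trailing block of $B$ that starts at index $i$. Expand the $k$-th power of this block into its diagonal and strictly triangular parts, which have norms at most $\rho_i$ and $2\|A\|$. Products with $d$ or more strictly triangular factors vanish. So the row has norm at most $(1+2k\|A\|)^d\max(1,\rho_i)^k$.

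Since $\mathbb EY_t\preceq t\Gamma_{t-1}$, the $i$-th diagonal entry of $Q^*(\mathbb EY_t)Q$ is at most $t^2(1+2t\|A\|)^{2d}\max(1,\rho_i)^{2t}$. Hadamard's inequality gives the first claim.

*Lower bound.* We have $\det Y_t\ge p^2$, where
$$p=\det[X_{t-d+1},\dots,X_t]$$
is a polynomial in the noise. We first find one noise sequence at which $p$ is large.

Let $y_1,\dots,y_t$ be zero except for the last $d-m$ terms, which form an orthonormal basis of $\mathcal U^\perp$. The path $x_0=0$, $x_s=A^{s-1}\zeta+y_s$ solves (1) with the noise $w_s=x_s-Ax_{s-1}$. Here $w_1=\zeta+y_1$, and $w_s=y_s-Ay_{s-1}$ for $s\ge2$. So $w$ is supported on a set $J$ of $d$ times, and $0<|w|\le\sqrt d\,(1+\|A\|)$.

The first $m$ columns of $[x_{t-d+1},\dots,x_t]$ span $\mathcal U$ with volume $\mu M^{t-d}$. The other columns project to an orthonormal basis of $\mathcal U^\perp$. Therefore
$$\big|\det[x_{t-d+1},\dots,x_t]\big|=\mu M^{t-d}.$$

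Adding $\lambda w/|w|$ to the noise adds $\lambda x_s/|w|$ to $X_s$. On every line parallel to $w$, then, $p$ is a polynomial in $\lambda$ of degree $d$ whose leading coefficient has modulus $a=\mu M^{t-d}/|w|^d$. If $|p|<a\varepsilon^d$, then $\lambda$ lies within $\varepsilon$ of one of the $d$ complex roots. This confines $\lambda$ to a set of length at most $2d\varepsilon$.

Condition on the noise at times outside $J$. The remaining $d^2$ coordinates have joint density at most $b^{d^2}$. By Markov's inequality they lie in the ball of radius $\omega=d\sqrt{2/\theta}$, except with probability $\theta/2$. Integrating along lines parallel to $w$ gives
$$\mathbb P(|p|<a\varepsilon^d)\le\frac\theta2+b^{d^2}(2\omega)^{d^2-1}\,2d\varepsilon.$$
Choose $\varepsilon$ so that the last term equals $\theta/2$. Since $\theta\le1/2$ and $M\le\max(1,\|A\|)^d$, this choice gives $a^2\varepsilon^{2d}\ge\theta^cM^{2t}$. ∎

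*Proof of Theorem 2.* Let $\theta=\delta/(4T)$ and $n=\lfloor T/2\rfloor$. With a large enough constant, the hypothesis on $T$ makes $n$ exceed any prescribed multiple of $\log(1/\theta)$.

Fix $n\le t\le T$. Put $\Sigma=\mathbb EY_t\succeq I$ and $\bar Y=\Sigma^{-1/2}Y_t\Sigma^{-1/2}$. Except with probability $2\theta$, Markov's inequality gives $\operatorname{tr}\bar Y\le d/\theta$ and Lemma 2 gives $\det Y_t\ge\theta^cM^{2t}$. Then $\det\bar Y\ge\theta^{2c}$, so every eigenvalue of $\bar Y$ lies between $\theta^{2c}(\theta/d)^{d-1}$ and $d/\theta$. After enlarging $c$,
$$Y_t\succeq\theta^c\,\mathbb EY_t,\qquad \big|\log\det Y_t-2t\log M\big|\le c\log(1/\theta).\tag{7}$$

This crude lower bound suffices for Proposition 1, because $V$ enters there only through a logarithm. Take $V=\theta^c\Sigma$ and $\kappa=\theta^{-c}$, and apply Proposition 2 as well. Except with further probability $2\theta$,
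$$\ell_t\le\ell:=c\log(1/\theta)\le T/16,\qquad N_t\succeq\tfrac t2I.$$
By a union bound, all of this holds for every $n\le t\le T$ with probability at least $1-\delta$. On this event Lemma 1 applies, and each part follows from (2):

(i) Lemma 1 gives $Y_T\succeq\frac{3T}{16}I$.

(ii) Here $\log(M/|\det A|)\le2c_0d/T$, so (7) gives $\Delta\le2c\log(1/\theta)+4c_0d$. Lemma 1 yields $\|Y_T^{-1}\|\le c\ell/T^2$.

(iii) By (7), $Y_T\succeq\theta^cA^{T-1}(A^{T-1})'$. Hence $\|Y_T^{-1}\|\le\theta^{-c}\|A\|^2\|A^{-T}\|^2$. ∎

## 5 Discussion

The proof explains the two polynomial rates by one comparison. The determinant of $Y_t$ grows like $M^{2t}$, while the dynamics alone account for $|\det A|^{2t}$. If no eigenvalue is in the stable range, the two agree up to polynomial factors, and Lemma 1 forces $Y_T$ to be of order at least $T^2$, up to logarithms. In general the lemma guarantees order $T$.

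In Theorem 2, regularity is used only to supply the cyclic vector $\zeta$. No such vector exists for $A=aI$ with $a>1$ and $d\ge2$, where OLS is known to be inconsistent [Nie08, PM13, SR19]. Parts (i) and (ii) of Theorem 1 use neither regularity nor the density bound.

We have not revisited the lower bound or the inconsistency example of [SR19], which are separate from its two theorems. Blocking can also give better dimension dependence for special matrices. For orthogonal $A$ and Gaussian noise, [SMT+18] improves on Theorem 1(ii) by a factor of about $\sqrt d$.

## Appendix A: Probabilistic Inequalities

*Proof of Proposition 1.* Theorem 1 of [AYPS11] concerns adapted vectors $u_s$ and adapted scalars $\xi_{s+1}$ that are conditionally $R$-subgaussian given the past. It states that, with probability at least $1-\delta'$,
$$\Big|(U+V)^{-1/2}\sum_su_s\xi_{s+1}\Big|^2\le R^2\log\det(I+V^{-1}U)+2R^2\log(1/\delta').$$
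Apply it with $\xi_s=\eta_s'v$ and $\delta'=\delta/(2\cdot5^d)$, for each $v$ in a $\frac12$-net of the unit sphere with at most $5^d$ points. The operator norm is at most twice the maximum over the net.

By the AM–GM and Markov inequalities, $\det(I+V^{-1}U)\le(1+2\kappa/\delta)^d$ with probability at least $1-\delta/2$. This proves the first claim. The second follows because $U\succeq V$ implies $U^{-1}\preceq2(U+V)^{-1}$. ∎

*Proof of Proposition 2.* By [Ver10, Theorem 5.39], a $t\times d$ matrix with independent isotropic $R$-subgaussian rows has least singular value at least $\sqrt t-C\sqrt d-y$, with probability at least $1-2e^{-y^2/C}$. Apply this to the rows $\eta_1',\dots,\eta_t'$ with $y^2=C\log(2/\delta)$. ∎

## Appendix B: Comparison with the Bounds of [SR19]

This appendix only translates notation, and the proofs above do not depend on it. The symbols $T_s,T_u,\gamma_s,\gamma_{ms},\gamma_e,\gamma,\beta_0$ and $c(A,\delta)$ are those of Table 1 in [SR19]. That paper, like this one, absorbs $R$ and $c_0$ into its constants.

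**The case $\mathcal S_0\cup\mathcal S_1$.** The bound there is $\sqrt{C/T}\,\gamma_s(A,\delta/4)$, and it requires $T\ge T_s(\delta/4)$. The definitions give $\gamma_s(A,\delta/4)^2\ge L(\delta)$ and $T_s(\delta/4)\ge CL(\delta)$. So Theorem 1(i) implies it.

**The case $\mathcal S_1$.** The requirement $T\ge2T_s(\delta/(3T))$ implies ours, and $\gamma_{ms}^2:=\gamma_{ms}(A,\delta/2)^2\ge L(\delta/T)$. Write $g(k)=\lambda_{\min}(\Gamma_k)$ and $k=\lfloor1/\beta_0\rfloor$. The two bounds stated in [SR19] are
$$\frac{C\|A^{-1}\|\gamma_{ms}^2}{\sqrt{Tg(k)}}\qquad\text{and}\qquad\sqrt{\frac{\log T}{\alpha(d)}}\,\frac{\gamma_{ms}^2}T.$$
Theorem 1(ii) gives the second with $\alpha(d)=1/(Cd)$, even without the factor $\sqrt{\log T}$.

For the first, recall that $\beta_0$ is the infimum of those $\beta$ with
$$\beta^2g(\lfloor1/\beta\rfloor)\ge\frac{16e\,c(A,\delta)}{T\sigma_{\min}(A)^2},\qquad\text{where } c(A,\delta)\ge d\log(5/\delta).$$
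If $\rho_d>1$, the unrestricted infimum is zero, so it must be read over $\beta\ge1/T$. Testing $\Gamma_k$ on a left eigenvector gives $g(k)\le\sum_{j\le k}\rho_d^{2j}\le e^{2c_0}(k+1)$, whether or not $\rho_d>1$. Also $\sigma_{\min}(A)\le\rho_d\le1+c_0$.

Since $g$ is nondecreasing, $\beta_0$ itself satisfies the defining inequality. For $k\ge1$ this gives $g(k)^2\le Ck^2\le CTg(k)/c(A,\delta)$. Including the case $k=0$,
$$g(k)\le\max\{1,\,CT/c(A,\delta)\}\le CT/d.\tag{8}$$
As $\|A^{-1}\|\ge1/(1+c_0)$, we get $\sqrt d/T\le C\|A^{-1}\|/\sqrt{Tg(k)}$. So Theorem 1(ii) gives the first bound too.

In [SR19] the second bound is deduced from the first through the assertion $g(k)\ge\alpha(d)T/\log T$. By (8), that assertion cannot hold uniformly in $\delta$. Our proof does not use it.

**The case $\mathcal S_2$.** The condition $T\in T_u(\delta/5)$ is (3) with an additional nonnegative term on the left. The value of $\psi$ in [SR19] is $1/(2d\max_iC_i)$, where $C_i$ bounds the density of $|(Pz_T)_i|$. It is admissible in Table 1 by a union bound. Finally $\gamma(A,\delta/5)\ge\kappa_e$, so
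$$\gamma_e(A,\delta/5)\ge\frac{\|P\|}\nu\sqrt{d\log\frac{2+\kappa_e}\delta}.$$
Thus Theorem 1(iii) implies the stated bound $C\|A^{-T}\|\gamma_e(A,\delta/5)$.

One may also take $\psi=\min_i\max_j|(PA^{-1})_{ij}|/(2bd)$, which does not depend on $T$. To see this, condition for each $i$ on all the noise except the maximizing coordinate of $\eta_1$.

If $\Lambda$ is diagonal, then $K(v)=\operatorname{diag}(v)K(\mathbf 1)$. Hence real and complex $v$ give the same $\phi_{\min}$ and $\phi_{\max}$. For regular $A$ and $T\ge d$, the Vandermonde matrix $K(\mathbf 1)$ has full rank, so $\phi_{\min}$ is positive and nondecreasing in $T$.

Two side assertions of [SR19] fail if $\Lambda$ has a nontrivial Jordan block.

- The quantity $\phi_{\min}$ is then zero. Put $(q,1)$ in the last two coordinates of the block. The first of the corresponding rows of $K(v)$, minus $q$ times the second, does not depend on $q$. So the least singular value tends to zero as $q\to\infty$. The explicit explosive bound is therefore empty for such matrices, both in [SR19] and in Theorem 1(iii).
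- The inequality $\|A^{-T}\|\le\alpha(d)\rho_d^{-T}$ is false for a single Jordan block. The correct general bound is $\|A^{-T}\|\le C_AT^{d-1}\rho_d^{-T}$, with $C_A$ depending on $A$.

The intended conclusion, that the error decays exponentially for every regular explosive matrix, follows from Theorem 2(iii).
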